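# Limit points of a nonmonotone trust-region algorithm with nonmonotone penalty parameters for degenerate and infeasible problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonmonotone trust-region SQP algorithm of Chen and Zhang for equality and bound constrained optimization. We assume twice continuously differentiable data, bounded iterates and Hessian approximations, and an inequality for the multiplier update that can always be enforced. If every limit point is feasible or satisfies a constant rank condition, then some limit point is asymptotically substationary. No hypothesis on the trust-region radii or on the decrease of infeasibility is needed. If the infeasibility measure has the Kurdyka–Łojasiewicz property, and the memory is restarted at each new minimum of the penalty parameter, then *every* limit point of these two kinds is asymptotically substationary. With an unbounded regularization weight in the normal subproblem, both results hold without feasibility or rank conditions. Under the rank condition, asymptotic substationarity is substationarity. Examples show the role of the hypotheses.

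**MSC:** 65K05; 90C30

**Keywords:** Trust-region method; Nonmonotone; Substationary point; Infeasible problem

## 1. Introduction

We consider the problem

$$
\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal X=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}
$$

where $c=(c_1,\dots,c_m)^T$ and $-\infty\le l_i<u_i\le+\infty$. The feasible set $\mathcal F$ may be empty. The norm $\|\cdot\|$ is Euclidean, and a subscript $k$ indicates evaluation at $x_k$. We put

$$
g=\nabla f,\qquad A=(\nabla c_1,\dots,\nabla c_m),\qquad \varphi=\tfrac12\|c\|^2,\qquad H=\sum_{i=1}^m c_i\nabla^2c_i .
$$

The normal cone of $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$. The matrix $E_J$ has the unit vectors $e_i$, $i\in J$, as its columns.

**Definition 1.1** (see [8,11]). A point $x^*\in\mathcal X$ is *$\varphi$-stationary* if $-\nabla\varphi(x^*)\in N_{\mathcal X}(x^*)$. It is *substationary* if $-g(x^*)-A(x^*)\lambda\in N_{\mathcal X}(x^*)$ for some $\lambda$. A feasible substationary point is *stationary*.

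Multipliers need not exist even at a minimizer, so we also use a sequential notion.

**Definition 1.2.** For $x\in\mathcal X$, let $\psi(x)$ be the infimum of the numbers $\varepsilon>0$ for which some $\lambda$ and $\mu_l,\mu_u\ge0$ satisfy

$$
\|g(x)+A(x)\lambda-\mu_l+\mu_u\|\le\varepsilon,\qquad
(\mu_l)_i=0\ \text{ if }x_i-l_i>\varepsilon,\qquad
(\mu_u)_i=0\ \text{ if }u_i-x_i>\varepsilon .
$$

A point $x^*$ is *asymptotically substationary* if $\psi(y_j)\to0$ for some sequence $y_j\to x^*$ in $\mathcal X$.

Finitely generated cones are closed, so $\psi(x)=0$ exactly when $x$ is substationary. At feasible points, Definition 1.2 is the approximate KKT condition of [1].

**Definition 1.3.** A point $x^*\in\mathcal X$ satisfies *(CR)* if the rank of $(A(x),E_J)$ is constant near $x^*$ for every set $J$ of indices of bounds active at $x^*$, including $J=\emptyset$.

This is the relaxed constant rank condition of [13], used here also at infeasible points.

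Gomes et al. [11] introduced a composite-step method with a nonmonotone penalty parameter. They obtained one stationary limit point when all limit points are feasible and regular. Chen and Zhang [8] added a regularized normal step and the nonmonotone acceptance rule of Toint [15]. Their main result [8, Theorem 3.17] states that all limit points are $\varphi$-stationary. It also states that *at least one* is substationary under three further hypotheses:

- the rank of $A$ is constant near each limit point;
- the accepted radii are bounded away from zero;
- the linearized infeasibility decreases at a prescribed rate, see (3.7) below.

The last two concern the run and cannot be checked in advance. The first coincides with (CR) when no bound is active. With active bounds it is too weak: the statement of [8] fails in Example 4.1.

Other theories also avoid regularity. El-Alem [9] allows Fritz John type alternatives for a subsequence, and Gill et al. [10] obtain sequential optimality along a subsequence of a stabilized SQP method. Shen et al. [14] prove stationarity of feasible limit points under the relaxed constant positive linear dependence condition (RCPLD) of [3]. Birgin et al. [4] treat infeasible limit points of the outer iterates of an augmented Lagrangian method, where each outer iterate approximately solves a nonlinear subproblem. The Kurdyka–Łojasiewicz inequality [5,12] gives convergence to KKT points in [6] and [16]. There it is applied to functions involving the objective.

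We replace the two hypotheses of [8] on the run by a weaker condition (MC), which can always be enforced through the choice of the multiplier estimates. Under (MC) and the standing assumptions of [8], we prove the following.

1. For the algorithm of [8], some limit point is asymptotically substationary if each limit point is feasible or satisfies (CR). Under (CR), that point is substationary.
2. Suppose that $\varphi$ has the Kurdyka–Łojasiewicz property and that the memory is restarted at each new minimum of the penalty parameter. Then *every* limit point that is feasible or satisfies (CR) is asymptotically substationary. The objective is an arbitrary $C^2$ function.
3. If the regularization weight is given by an unbounded function, however slowly growing, then both results hold without the condition "feasible or (CR)".

To our knowledge, no earlier result for a composite-step method covers all limit points, feasible or not, without a constraint qualification. The proof allows the penalty parameter to tend to zero. We show that it reaches new minima only at nearly substationary iterates. We then show that the predicted reductions remain summable after division by it.

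Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives five examples, and Section 5 concludes.

## 2. Description of the algorithm

As in [8,11], the merit function is

$$
P(x,\lambda,\theta)=\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),\qquad \ell(x,\lambda)=f(x)+\lambda^Tc(x).
$$

Given $\mathcal N\ge0$, let

$$
\nu_k=\frac{\mathcal N}{(k+1)^{1.1}},\qquad
\theta_k^{\min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad
\theta_k^{\rm large}=(1+\nu_k)\theta_k^{\min}.
$$

For $x\in\mathcal X$, let $x+p(x)$ be the projection of $x-\nabla\varphi(x)$ on $\mathcal X$, and put $\chi(x)=(-\nabla\varphi(x)^Tp(x))^{1/2}$. The projection inequality gives

$$
\|p(x)\|\le\chi(x),\qquad -\nabla\varphi(x)^Tw\le\chi(x)^2+\chi(x)\|w\|\quad\text{if }x+w\in\mathcal X.\tag{2.1}
$$

The function $\chi$ is continuous and vanishes exactly at the $\varphi$-stationary points.

Fix a nonincreasing function $\sigma:(0,\infty)\to[1,\infty)$ and put $\sigma_k=\sigma(\theta_k^{\min}+\chi_k)$. For a radius $\Delta$, the normal step $v$ solves

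$$
\min\ \Phi_k(v)=\tfrac12\|c_k+A_k^Tv\|^2+\tfrac12\sigma_k\|v\|^2\quad\text{s.t.}\quad x_k+v\in\mathcal X,\quad\|v\|_\infty\le0.8\Delta .\tag{2.2}
$$

The trial step $d$ is any solution of

$$
\min\ \Psi_k(d)=\nabla_x\ell(x_k,\lambda_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=A_k^Tv,\quad x_k+d\in\mathcal X,\quad\|d\|_\infty\le\Delta .\tag{2.3}
$$

For a multiplier increment $\delta\lambda$, define

$$
V=\varphi_k-\tfrac12\|c_k+A_k^Tv\|^2,\qquad W=-\Psi_k(d)-(c_k+A_k^Td)^T\delta\lambda,
$$

$$
\operatorname{pred}=\theta W+(1-\theta)V,\qquad
\operatorname{ared}=P(x_k,\lambda_k,\theta)-P(x_k+d,\lambda_k+\delta\lambda,\theta).
$$

The values $\theta\in[0,1]$ with $\operatorname{pred}\ge V/2$ form the interval $[0,\theta^{\sup}]$, where

$$
\theta^{\sup}=1\ \text{ if }W\ge V/2,\qquad \theta^{\sup}=\frac{V}{2(V-W)}\ \text{ otherwise}.\tag{2.4}
$$

Write $P_j=P(x_j,\lambda_j,\theta_j)$, and let $\operatorname{pred}_j$ be the predicted reduction of the step accepted at iteration $j$. For $j=k$, the current trial values are used. Let $m(0)=0$ and $m(k)=\min\{m(k-1)+1,M\}$. Let $i(k)$ maximize $P_j$ over $k-m(k)\le j\le k$, and set

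$$
\rho=\max\left\{\frac{P_{i(k)}-P(x_k+d,\lambda_k+\delta\lambda,\theta)}{\sum_{j=i(k)}^k\operatorname{pred}_j},\ \frac{\operatorname{ared}}{\operatorname{pred}}\right\}.\tag{2.5}
$$

**Algorithm 2.1.**

*Step 0:* Choose $x_0\in\mathcal X$, $L_1>0$, $\lambda_0$ with $\|\lambda_0\|\le L_1$, a symmetric $B_0$, $\Delta_{\min}>0$, $\eta_1,\eta_2\in(0,1)$ and an integer $M\ge0$. Set $k:=0$.

*Step 1:* Stop if $x_k$ is both $\varphi$-stationary and substationary. Otherwise set $\Delta:=\Delta_{\min}$ and $\theta:=\theta_k^{\rm large}$.

*Step 2:* Compute $v$ and $d$ from (2.2) and (2.3).

*Step 3:* Choose $\delta\lambda$ with $\|\lambda_k+\delta\lambda\|\le L_1$.

*Step 4:* Set $\theta:=\min\{\theta,\theta^{\sup}\}$.

*Step 5:* If $\rho<\eta_1$, set $\Delta:=\eta_2\Delta$ and return to Step 2. Otherwise set $x_{k+1}=x_k+d$, $\lambda_{k+1}=\lambda_k+\delta\lambda$, $\theta_k=\theta$ and $\Delta_k=\Delta$.

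*Step 6:* Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 1.

One pass through Steps 2–5 is called a *trial*. Iteration $k$ is a *record* if $\theta_k<\theta_k^{\min}$. The optional *restart rule* sets $m(k):=0$ as soon as Step 4 gives $\theta<\theta_k^{\min}$.

**Remark.** With $\sigma\equiv1$ and no restart, this is the algorithm of [8]. If $M=0$, the restart rule holds automatically. An example of an unbounded weight is $\sigma(t)=1+\log(1+1/t)$.

By (2.5), for each accepted step there is an index $i$ with $k-m(k)\le i\le k$ such that

$$
P_i-P(x_{k+1},\lambda_{k+1},\theta_k)\ge\eta_1\sum_{j=i}^k\operatorname{pred}_j .\tag{2.6}
$$

## 3. Global convergence

The standing assumptions of [8] are in force throughout this section.

- **(AS1)** $f$ and $c$ are of class $C^2$ near $\mathcal X$.
- **(AS2)** $\{x_k\}$ is bounded.
- **(AS3)** $\|B_k\|\le\beta$ for all $k$, where $\beta\ge1$.

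The following condition is assumed only where stated.

- **(MC)** There is $L_2\ge0$ such that, at every trial of every sufficiently late iteration,

$$
(c_k+A_k^Td)^T\delta\lambda\le L_2\|v\|+\tfrac12\max\{0,-\Psi_k(d)\}.\tag{3.1}
$$

To enforce (MC), fix $L_2$ and replace any increment that violates (3.1) by zero.

Below, $a_1,a_2,\dots$ and $C$ are positive constants independent of the iteration and the trial, and $C$ may change from line to line. All trial points lie in a compact set. Taylor's formula therefore gives

$$
\operatorname{pred}-\operatorname{ared}=(1-\theta)\Big[\varphi(x_k+d)-\tfrac12\|c_k+A_k^Td\|^2\Big]+O(\theta\Delta^2).\tag{3.2}
$$

The right-hand side is $O(\Delta^2)$, so there is $a_1$ such that

$$
\text{a trial with }\operatorname{pred}\ge a_1\Delta^2\text{ is accepted.}\tag{3.3}
$$

**Lemma 3.1.** *At every trial,*

$$
\tfrac12\sigma_k\|v\|^2\le\Phi_k(0)-\Phi_k(v)\le V\le-\nabla\varphi_k^Tv,\qquad\|v\|\le2\chi_k,\tag{3.4}
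$$

$$
V\ge a_2\chi_k\min\{\chi_k/\sigma_k,\Delta\},\qquad V\ge a_2\chi_k\|v\|,\qquad V\ge a_2\chi_k^2/\sigma_k.\tag{3.5}
$$

**Proof.** The first inequality follows from the strong convexity of $\Phi_k$. The next two follow from

$$
V=\Phi_k(0)-\Phi_k(v)+\tfrac12\sigma_k\|v\|^2=-\nabla\varphi_k^Tv-\tfrac12\|A_k^Tv\|^2 .
$$

In particular $V\ge\sigma_k\|v\|^2$. By (2.1), $\|v\|^2\le\chi_k^2+\chi_k\|v\|$, and hence $\|v\|\le2\chi_k$.

For (3.5) we may assume $\chi_k>0$. Let $b=1+\sup_k\|A_k\|^2$ and $\tau=\min\{1/(b\sigma_k),\,0.8\Delta/\chi_k\}$. The vector $\tau p_k$ is feasible for (2.2), so

$$
V\ge\Phi_k(0)-\Phi_k(\tau p_k)\ge\tau\chi_k^2-\tfrac12b\sigma_k\tau^2\chi_k^2\ge\tfrac12\tau\chi_k^2 .
$$

This is the first estimate. Since $\operatorname{pred}\ge V/2$, it follows from (3.3) that a trial is accepted once $\Delta$ is below a fixed multiple of $\chi_k/\sigma_k$. As $\chi_k$ is bounded, every trial radius is at least a fixed multiple of $\chi_k/\sigma_k$. This gives the third estimate. Multiplying it by $V\ge\sigma_k\|v\|^2$ and taking square roots gives the second, after $a_2$ is decreased if necessary. □

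**Lemma 3.2.** *At every trial satisfying (3.1), $W\ge-a_3\|v\|$. Moreover, for each $\varepsilon>0$ there is $\gamma=\gamma(\varepsilon)>0$ such that, at these trials,*

$$
W\ge2\gamma\Delta-a_3\|v\|\qquad\text{if }\psi(x_k)>\varepsilon\text{ and }\chi_k\le\gamma .\tag{3.6}
$$

**Proof.** Let $T=\Psi_k(v)-\Psi_k(d)\ge0$. Since $|\Psi_k(v)|\le C\|v\|$, inequality (3.1) yields

$$
W\ge\min\{-\Psi_k(d),-\tfrac12\Psi_k(d)\}-L_2\|v\|\ge\tfrac12T-a_3\|v\| .
$$

Let $\psi(x_k)>\varepsilon$, and consider the cone of vectors $s$ such that

$$
A_k^Ts=0,\qquad s_i\ge0\ \text{ if }(x_k)_i-l_i\le\varepsilon,\qquad s_i\le0\ \text{ if }u_i-(x_k)_i\le\varepsilon .
$$

The distance from $-g_k$ to its polar exceeds $\varepsilon$. By Moreau's decomposition, the cone contains a unit vector $s$ with $g_k^Ts<-\varepsilon$.

Take $\gamma\le\varepsilon/(8\beta)$, so that $\|v\|\le\varepsilon/(4\beta)$, and put $\tau=\min\{0.2\Delta,\varepsilon/(2\beta)\}$. Then $v+\tau s$ is feasible for (2.3), and

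$$
T\ge\tau\varepsilon-\tau\beta\|v\|-\tfrac12\beta\tau^2\ge\tfrac12\tau\varepsilon .
$$

Because $\Delta\le\Delta_{\min}$, this is at least $4\gamma\Delta$ when $\gamma$ is small enough. □

**Lemma 3.3.** *If (3.1) is imposed at every trial, then Algorithm 2.1 is well defined.*

**Proof.** Assume inductively that $\theta_k^{\min}>0$, and that the algorithm does not stop at $x_k$. If $\chi_k>0$, then $V$, $\theta^{\sup}$ and $\operatorname{pred}$ are positive. The proof of Lemma 3.1 shows that small radii are accepted.

If $\chi_k=0$, then $v=0$, $V=0$ and $\psi(x_k)>0$. By (3.6), $W\ge2\gamma\Delta$ for some $\gamma>0$. Thus $\theta=\min\{1,\theta_k^{\rm large}\}$ at all trials, and $\operatorname{pred}\ge2\theta\gamma\Delta$. Small radii are accepted by (3.3). □

From now on we consider an infinite run. It is understood that $\operatorname{pred}>0$ at every trial, so that (2.5) makes sense. Then all $\theta_k$ are positive, since $\theta^{\sup}=0$ would give $V=\operatorname{pred}=0$. We shall also use the following property, which involves only the constraints.

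- **(KL)** For each limit point $x^*$ there are $e_0>0$ and a continuous concave function $\kappa$ on $[0,e_0]$, of class $C^1$ on $(0,e_0)$, with $\kappa(0)=0$ and $\kappa'>0$, such that

$$
\kappa'\big(\varphi(x)-\varphi(x^*)\big)\operatorname{dist}\big(-\nabla\varphi(x),N_{\mathcal X}(x)\big)\ge1
$$

for all $x\in\mathcal X$ near $x^*$ with $0<\varphi(x)-\varphi(x^*)<e_0$.

It holds whenever $c$ is real analytic, semialgebraic, or definable in an o-minimal structure [5,12].

The next lemma gives two cases in which Step 3 needs no restriction. Part (a) covers the hypotheses of [8]. The last assertion of (b) is known, see [2].

**Lemma 3.4.** (a) *Condition (MC) holds if $\liminf_k\Delta_k>0$ and, for some $a>0$, every trial satisfies*

$$
2V\ge a\|c_k\|\Delta\qquad\text{whenever }\|c_k\|>-\Psi_k(d)/(4L_1).\tag{3.7}
$$

(b) *Condition (MC) holds if $\sigma\equiv1$, all limit points are feasible, and $\operatorname{dist}(x,\mathcal F)\le C\|c(x)\|$ for $x\in\mathcal X$ near each of them. In this case (KL) holds too.*

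**Proof.** The left-hand side of (3.1) is at most $2L_1\|c_k\|$. So it suffices that each trial satisfies either $\|c_k\|\le-\Psi_k(d)/(4L_1)$ or $\|c_k\|\le C\|v\|$. In case (a), this follows from (3.7) and $V\le C\|v\|$.

In case (b), take $x\in\mathcal X$ near the set of limit points, and let $x+w$ be a nearest feasible point. Then $\|w\|\le C\|c(x)\|$ and $c(x)+A(x)^Tw=O(\|w\|^2)$. Hence

$$
-\nabla\varphi(x)^Tw\ge\tfrac12\|c(x)\|^2 .
$$

It follows that $\|c(x)\|\le C\operatorname{dist}(-\nabla\varphi(x),N_{\mathcal X}(x))$, which is (KL) with $\kappa(e)=C\sqrt e$. By (2.1), it also follows that $\|c_k\|\le C\chi_k$ for large $k$. Now (3.4) and (3.5) give $\|c_k\|^2\le CV\le C\|c_k\|\|v\|$. □

Put $q_k=\ell(x_k,\lambda_k)-\varphi_k$ and $L_3=\sup_k|q_k|<\infty$, so that $P(x_k,\lambda_k,\theta)=\varphi_k+\theta q_k$. Considering records and other iterations separately, we find

$$
\theta_{k+1}^{\min}\le\theta_k\le(1+\nu_k)\theta_{k+1}^{\min}.\tag{3.8}
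$$

**Theorem 3.5.** *We have $\sum_k\operatorname{pred}_k<\infty$ and $\chi_k\to0$. In particular, every limit point is $\varphi$-stationary.*

**Proof.** By (3.8), $\sum_k|\theta_{k+1}-\theta_k|<\infty$. As in [15], we work backwards from an index $K$ and partition $\{0,\dots,K\}$ into intervals $\{i,\dots,k\}$ satisfying (2.6). Adding these inequalities gives

$$
\eta_1\sum_{j=0}^K\operatorname{pred}_j\le P_0-P_{K+1}+L_3\sum_{j=0}^K|\theta_{j+1}-\theta_j|\le C .
$$

If $\chi_k\ge\varepsilon>0$, then $\operatorname{pred}_k\ge a_2\varepsilon^2/(2\sigma(\varepsilon))$ by (3.5). This can happen only finitely often. □

**Lemma 3.6.** *If (MC) holds and $\bar\theta=\inf_k\theta_k>0$, then $\psi(x_k)\to0$.*

**Proof.** Fix $\varepsilon>0$, and put $\Delta'=\bar\theta\gamma/a_1$ and $\Delta''=\min\{\Delta_{\min},\eta_2\Delta'\}$. Let $k$ be large with $\psi(x_k)>\varepsilon$. Since $\|v\|\le2\chi_k\to0$, (3.6) gives $\operatorname{pred}\ge\bar\theta\gamma\Delta$ at every trial with $\Delta\ge\Delta''$. By (3.3), such a trial is accepted if $\Delta\le\Delta'$. Hence $\Delta_k\ge\Delta''$ and $\operatorname{pred}_k\ge\bar\theta\gamma\Delta''$. By Theorem 3.5 there are only finitely many such $k$. □

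There remains the case $\theta_k^{\min}\to0$. Here the curvature of $\varphi$ along tangential steps matters.

**Definition 3.7.** For a $\varphi$-stationary point $x^*$, let $J(x^*)=\{i\mid\partial_i\varphi(x^*)\ne0\}$. We call $x^*$ *flat* if

$$
H(x^*)t=0\quad\text{whenever }A(x^*)^Tt=0\text{ and }t_i=0\text{ for all }i\in J(x^*).
$$

A limit point of $\{x_k\}$ is *admissible* if it is flat or if the function $\sigma$ is unbounded.

Part (b) of the next lemma is the usual constant rank argument (compare [3]), which does not use feasibility.

**Lemma 3.8.** (a) *A $\varphi$-stationary point that is feasible or satisfies (CR) is flat.*

(b) *An asymptotically substationary point that satisfies (CR) is substationary.*

**Proof.** (a) At a feasible point $H=0$. Now assume (CR) at $x^*$. The indices in $J=J(x^*)$ belong to active bounds, so $G(x)=(A(x),E_J)$ has constant rank near $x^*$. The vector $z^*=(c(x^*),-\nabla\varphi(x^*)_J)$ lies in $\ker G(x^*)$.

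The projector on $\ker G(x)$ is continuous near $x^*$. Given $w\in\mathbb R^n$, we can therefore choose $z(\tau)\in\ker G(x^*+\tau w)$ with $z(\tau)\to z^*$ as $\tau\to0$. For $t$ as in Definition 3.7 we have $t^TG(x^*)=0$, and so

$$
0=\tau^{-1}t^T\big[G(x^*+\tau w)-G(x^*)\big]z(\tau)\longrightarrow t^TH(x^*)w .
$$

Since $w$ is arbitrary, $H(x^*)t=0$.

(b) By Definition 1.2, there are $y_j\to x^*$, $\lambda^j$ and $\xi^j\in N_{\mathcal X}(x^*)$ with $A(y_j)\lambda^j+\xi^j\to-g(x^*)$. Apply Carathéodory's theorem for cones modulo the range of $A(y_j)$. We may then assume that the vectors $e_i$ with $\xi_i^j\ne0$ are independent modulo that range. Along a subsequence, their index set is a fixed set $J$.

Let the columns $A_I(x^*)$ form a basis of the range of $A(x^*)$. By (CR), the columns $A_I(y_j)$ form a basis of the range of $A(y_j)$ for large $j$, so we may take $\lambda^j$ supported on $I$. By (CR) again, $(A_I(x^*),E_J)$ has full column rank. Hence $(\lambda^j,\xi^j)$ converges, and its limit shows that $x^*$ is substationary. □

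The following lemma is the first main step.

**Lemma 3.9.** *Assume (MC) and $\theta_k^{\min}\to0$. Let $\{x_k\}_{k\in\mathcal K}$ converge to an admissible point $x^*$, with $\psi(x_k)>\varepsilon>0$ on $\mathcal K$. Then, for all large $k\in\mathcal K$,*

$$
\theta_k=\theta_k^{\rm large}\qquad\text{and}\qquad\operatorname{pred}_k\ge\gamma(\varepsilon)\,\theta_k\Delta_k .\tag{3.9}
$$

**Proof.** Write $\theta^\circ=\theta_k^{\rm large}$, which tends to zero. Take $k\in\mathcal K$ so large that $\theta^\circ\le1/4$ and (3.6) applies. Call a trial *critical* if

$$
\gamma\Delta<a_3\|v\|\qquad\text{and}\qquad V<4a_3\theta^\circ\|v\| .\tag{3.10}
$$

At a noncritical trial, $a_3\theta^\circ\|v\|\le\theta^\circ\gamma\Delta+V/4$. Then (3.6) gives

$$
\theta^\circ W+(1-\theta^\circ)V\ge\theta^\circ\gamma\Delta+V/2 ,\tag{3.11}
$$

and so $\theta^{\sup}\ge\theta^\circ$. Thus (3.9) holds at any such iteration without a critical trial.

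Suppose that infinitely many $k\in\mathcal K$ have a critical trial, and keep only those $k$. Let $\Delta$ and $v$ belong to the first critical trial. Then $v\ne0$, $\chi_k>0$ and

$$
\Delta<2a_3\chi_k/\gamma\to0 .
$$

All earlier trials of the iteration used $\theta=\theta^\circ$, satisfied (3.11), and were rejected. We show that one of them would have been accepted.

*Case 1: $\sigma$ is unbounded.* Then $\sigma_k\to\infty$. The step $v$ is feasible for (2.2) at the preceding radius $\Delta/\eta_2$. By (3.4) and (3.10), the preceding trial had

$$
\operatorname{pred}\ge\tfrac12\big(\Phi_k(0)-\Phi_k(v)\big)\ge\tfrac14\sigma_k\|v\|^2\ge\frac{\sigma_k\gamma^2}{4a_3^2}\Delta^2 .
$$

For large $k$ this exceeds $a_1(\Delta/\eta_2)^2$, contrary to (3.3).

*Case 2: $x^*$ is flat.* By (3.5) and (3.10), $\theta^\circ>a_2\chi_k/(4a_3)$. Fix $\Lambda>2a_3/\gamma$ so large that

$$
(1-\eta_1)\frac{a_2\gamma\Lambda}{4a_3}>2\|H(x^*)\| .\tag{3.12}
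$$

For large $k$, an earlier trial had a radius $\Delta'\in[\Lambda\chi_k,\Lambda\chi_k/\eta_2)$. Denote its steps by $v'$ and $d'$. By (3.11), it satisfied

$$
\operatorname{pred}\ge\frac{a_2\gamma\Lambda}{4a_3}\chi_k^2 .\tag{3.13}
$$

Along a subsequence, $v'/\chi_k\to\hat v$ and $d'/\chi_k\to\hat d$. Here $\|\hat v\|\le2$ and $A(x^*)^T(\hat d-\hat v)=0$.

We claim that $\hat v$ and $\hat d$ vanish on $J(x^*)$. For $i\in J(x^*)$, the coordinate $x_i^*$ lies on the bound that blocks descent of $\varphi$. Thus $(p_k)_i=x_i^*-(x_k)_i$ for large $k$. All terms of $\chi_k^2=-\sum_j\partial_j\varphi(x_k)(p_k)_j$ are nonnegative, so

$$
|(x_k)_i-x_i^*|=O(\chi_k^2).
$$

Since $x_k+v'$ and $x_k+d'$ lie in $\mathcal X$, we obtain $\partial_i\varphi(x^*)\hat v_i\ge0$ and $\partial_i\varphi(x^*)\hat d_i\ge0$. On the other hand, $\nabla\varphi_k^Td'=\nabla\varphi_k^Tv'\le0$. Hence $\nabla\varphi(x^*)^T\hat v\le0$ and $\nabla\varphi(x^*)^T\hat d\le0$, and the claim follows.

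Flatness now gives $H(x^*)(\hat d-\hat v)=0$. With $r=c(x_k+d')-c_k-A_k^Td'$, the bracket in (3.2) equals $(c_k+A_k^Td')^Tr+\frac12\|r\|^2$. Since $c$ is $C^2$ and $\theta^\circ\to0$,

$$
\frac{\operatorname{pred}-\operatorname{ared}}{\chi_k^2}\longrightarrow\tfrac12\hat d^TH(x^*)\hat d=\tfrac12\hat v^TH(x^*)\hat v\le2\|H(x^*)\| .
$$

By (3.12) and (3.13), $\operatorname{ared}\ge\eta_1\operatorname{pred}$ for large $k$. This contradicts the rejection of the trial. □

**Theorem 3.10.** *Assume (MC). Either $\psi(x_k)\to0$, or there are infinitely many records and $\psi(x_k)\to0$ along every subsequence of records that converges to an admissible point.*

**Proof.** By Lemma 3.6 we may assume $\theta_k^{\min}\to0$, so that there are infinitely many records. A record cannot satisfy (3.9). The result follows from Lemma 3.9. □

The second main step strengthens the summability in Theorem 3.5.

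**Lemma 3.11.** *Assume (MC) and (KL), and let the restart rule be used. Then $\sum_k\operatorname{pred}_k/\theta_k<\infty$.*

**Proof.** By Theorem 3.5 we may assume $\theta_k^{\min}\to0$. Let $k_1<k_2<\cdots$ be the records. Put

$$
t_r=\theta_{k_r},\qquad I_r=\{k_r,\dots,k_{r+1}-1\},\qquad S_r=\sum_{k\in I_r}\operatorname{pred}_k .
$$

Then $t_r\downarrow0$, and (3.8) gives $t_r\le\theta_k\le(1+\nu_k)t_r$ on $I_r$. It suffices to bound $\sum_rS_r/t_r$.

By the restart rule, $I_r$ can be partitioned into intervals satisfying (2.6). Replacing $\theta_i$ and $\theta_k$ by $t_r$ changes the left-hand side of (2.6) by at most $L_3t_r(\nu_i+\nu_k)$. Summing over the intervals gives

$$
\eta_1S_r\le\varphi_{k_r}-\varphi_{k_{r+1}}+t_rb_r,\qquad b_r=q_{k_r}-q_{k_{r+1}}+2L_3\sum_{k\in I_r}\nu_k .\tag{3.14}
$$

Sums of consecutive $b_r$ are bounded in absolute value by a constant $a_4$. Abel summation in (3.14) gives $\varphi_{k_s}\le\varphi_{k_r}+a_4t_r$ for $s>r$. Hence $\varphi_{k_r}$ converges to some $\varphi^*$, and

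$$
D_r:=\varphi_{k_r}-\varphi^*\ge-a_4t_r .
$$

Let $w_r=1/t_r$. Multiply (3.14) by $w_r$ and sum over $r\le R$. Since $-w_RD_{R+1}\le a_4$, we get

$$
\eta_1\sum_{r=1}^Rw_rS_r\le2a_4+w_1D_1+\sum_{r=2}^RD_r(w_r-w_{r-1}).\tag{3.15}
$$

It remains to bound $D_r$ from above for large $r$. At some trial of iteration $k_r$ we had $t_r=\theta^{\sup}\le1/4$. At that trial $V>0$ by (2.4), so $v\ne0$. By Lemma 3.2,

$$
V/4\le(\tfrac12-t_r)V=-t_rW\le a_3t_r\|v\| .
$$

Then (3.5) gives $\chi_{k_r}\le Ct_r$. Put $y_r=x_{k_r}+p_{k_r}$. Since $-\nabla\varphi_{k_r}-p_{k_r}\in N_{\mathcal X}(y_r)$, it follows from (2.1) and Taylor's formula that

$$
\|y_r-x_{k_r}\|\le Ct_r,\qquad
\operatorname{dist}\big(-\nabla\varphi(y_r),N_{\mathcal X}(y_r)\big)\le a_5t_r,\qquad
|\varphi(y_r)-\varphi_{k_r}|\le Ct_r^2 .
$$

The limit points of $\{x_{k_r}\}$ form a compact set on which $\varphi=\varphi^*$. Take a finite cover of it by the neighborhoods in (KL), and add the corresponding functions $\kappa$, as in [7]. This gives one pair $\kappa,e_0$ valid near the whole set. So, for large $r$, either $\varphi(y_r)\le\varphi^*$ or $a_5\kappa'(\varphi(y_r)-\varphi^*)\ge w_r$.

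Let $h(w)$ be the length of the interval $\{e\in(0,e_0)\mid a_5\kappa'(e)\ge w\}$. The function $h$ is nonincreasing, and $\int_0^\infty h(w)\,dw=a_5\kappa(e_0)$. Since $\kappa'$ is nonincreasing, $\varphi(y_r)-\varphi^*\le h(w_r)$. Therefore $D_r\le h(w_r)+Cw_r^{-2}$, and

$$
D_r(w_r-w_{r-1})\le\int_{w_{r-1}}^{w_r}\big(h(w)+Cw^{-2}\big)\,dw
$$

for large $r$. These integrals have a finite sum, so the right-hand side of (3.15) is bounded above. □

**Theorem 3.12.** *Assume (MC) and (KL), and let the restart rule be used. For every admissible limit point $x^*$ there is a subsequence along which $x_k\to x^*$ and $\psi(x_k)\to0$.*

**Proof.** Suppose not. Then there are $\varepsilon>0$ and a ball $U$ centered at $x^*$ such that $\psi(x_k)>\varepsilon$ for all large $k$ with $x_k\in U$. By Lemma 3.6, $\theta_k^{\min}\to0$.

After shrinking $U$, (3.9) holds for all large $k$ with $x_k\in U$. Otherwise a subsequence converging to $x^*$ would contradict Lemma 3.9. Lemma 3.11 now gives

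$$
\sum_{k:\,x_k\in U}\|x_{k+1}-x_k\|<\infty .
$$

Choose a large $k'$ such that $\|x_{k'}-x^*\|$ and the tail of this series from $k'$ on are each less than half the radius of $U$. By induction, $x_k\in U$ for all $k\ge k'$. By (3.9), no record occurs after $k'$. This contradicts $\theta_k^{\min}\to0$. □

Theorems 3.5, 3.10 and 3.12, together with Lemma 3.8, give the main result.

**Theorem 3.13.** *Let Algorithm 2.1 generate an infinite sequence, and assume (AS1)–(AS3) and (MC).*

(i) *Every limit point is $\varphi$-stationary. It is admissible if it is feasible, if it satisfies (CR), or if $\sigma$ is unbounded.*

(ii) *If all limit points are admissible, then at least one is asymptotically substationary.*

(iii) *If (KL) holds and the restart rule is used, then every admissible limit point is asymptotically substationary. For unbounded $\sigma$, this covers all limit points.*

(iv) *A point obtained in* (ii) *or* (iii) *is substationary if it satisfies (CR), and stationary if it is also feasible.*

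By Lemma 3.4(a), this contains the main theorem of [8] when no bound is active at the limit points. In the feasible case, a weak constraint qualification makes both (MC) and (KL) automatic.

**Corollary 3.14.** *Let $\sigma\equiv1$, and let (AS1)–(AS3) hold for an infinite run with arbitrary choices in Step 3. Suppose that all limit points are feasible and satisfy RCPLD. Then at least one of them is stationary. With the restart rule, all of them are.*

**Proof.** It is proved in [3] that RCPLD implies the local error bound for $C^2$ constraints, and that an approximate KKT point satisfying RCPLD is a KKT point. Apply Lemma 3.4(b) and Theorem 3.13. □

## 4. Examples

All the examples satisfy (AS1)–(AS3). Unless stated otherwise, $\sigma\equiv1$, $\lambda_k=0$, $B_k=0$, $M=\mathcal N=0$ and $\Delta_{\min}=10$. The coordinates are denoted by $x,y,z$.

**Example 4.1 (constant rank of $A$ does not suffice).** Let $f=x$, $c=y-x^3$ and $\mathcal X=[-1,1]\times[0,1]$. At $(a,0)$ with small $a>0$,

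$$
v=\frac{a^3}{2+9a^4}(-3a^2,1)^T,\qquad d=\Big(-\frac{a(1+9a^4)}{3(2+9a^4)},\,0\Big)^T .
$$

Here $\theta=1$ and $\operatorname{ared}=\operatorname{pred}$, so the first trial is accepted. The next iterate is $(a',0)$ with $2a/3\le a'\le5a/6$. The iterates converge to the origin, which is not substationary.

However, $A$ has rank one everywhere and $\Delta_k=\Delta_{\min}$. If $a^2\le1/(24L_1)$ initially, the premise of (3.7) never occurs. So all the hypotheses of [8, Theorem 3.16] hold, and its conclusion fails. The gap is in [8, Lemma 3.14], where the strictly interior point used in the perturbation argument need not satisfy the linearized equations.

**Example 4.2 ((MC) cannot be dropped).** Let $f=x^2$, $c=(y,1)^T$ and $\mathcal X=[-1,1]^3$, so that (CR) and (KL) hold. Start at $(1,1,0)$, and let $\lambda_k$ alternate between $0$ and $(0,L_1)^T$. The first trial halves $y$ and changes the sign of $x$, with

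$$
W=4\mp L_1,\qquad\operatorname{pred}-\operatorname{ared}=4\theta .
$$

For large $L_1$, (2.4) gives $\operatorname{pred}\ge(L_1-4)\theta$ with either sign, so the trial is accepted. All limit points have $x=\pm1$, and none is asymptotically substationary.

**Example 4.3 (admissibility cannot be dropped).** Let $f=-y+z/4$, $c=(y,1+x^2)^T$ and $\mathcal X=[-3,3]^3$. Take $\Delta_{\min}=1$ and $\eta_2=1/2$, and start at $(0,1,0)$. Suppose that iterate $k$ is $(0,y,2y-2)$ with $y=2^{-k}$. For $y\le\Delta\le1$,

$$
v=(0,-y/2,0)^T,\qquad d=(d_1,-y/2,-\Delta)^T,\qquad V=3y^2/8,\qquad W=\Delta/4-y/2,
$$

where any $|d_1|\le\Delta$ solves (2.3). Choose $d_1=\Delta$ if $\Delta>y$, and $d_1=0$ if $\Delta=y$.

The trial with $\Delta=y$ has $\operatorname{ared}=\operatorname{pred}$ and gives $\theta_k\le3y/(6y+4)$. By induction, the trials with $\Delta\ge2y$ have $\theta\le\min\{3y/2,0.3\}$. They therefore satisfy

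$$
\operatorname{pred}\le9\Delta^2/32,\qquad\operatorname{pred}-\operatorname{ared}\ge0.7\Delta^2,
$$

and are rejected. The iterates converge to $(0,0,-2)$, near which $\psi\ge1/4$. Theorem 3.13 excludes this behavior when $\sigma$ is unbounded.

**Example 4.4 (the restart cannot be dropped from (iii)).** Let $f=1+x^2-y$, $c=y$ and $\mathcal X=[0,1]\times[-1,1]$. Take $M=2$ without restart, and start at $(1,y_0)$ with small $y_0>0$. Let $B_k=\operatorname{diag}(-2,0)$ for $k\equiv2\pmod3$, and $B_k=\operatorname{diag}(2,0)$ otherwise.

The first trials halve $y$ and move $x$ through $1,0,0,1,0,0,\dots$. The parameter changes only for $k\equiv1$, where $\theta_k=3y_k/(6y_k+8)$. For $k\not\equiv2$ the model is exact. For $k\equiv2$ we have $\theta_{k-2}\ge7\theta_k$ and $i(k)=k-2$, and the first ratio in (2.5) is

$$
\frac{2(\theta_{k-2}-\theta_k)}{\theta_{k-2}+\theta_k}+O(y_k)>1 .
$$

All first trials are thus accepted. The point $(1,0)$ is a feasible, regular, nonstationary limit point.

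**Example 4.5 ((KL) cannot be dropped from (iii)).** Let $f=x^2-y$, $c=1+b(y)$ and $\mathcal X=[0,1]^2$, where

$$
b(0)=0,\qquad b'(y)=y^4\sin^2(1/y)+y^9 .
$$

Then $b$ is $C^2$ with $b''(0)=0$, so all points with $y=0$ are flat. Start at $(0,y_0)$ with small $y_0>0$. As $y\to0$, a first trial reduces $y$ by $(1+o(1))b'(y)$ and has $V\sim b'(y)^2$. The bracket in (3.2) is $o(V)$.

With $B_k=\operatorname{diag}(2,0)$, this trial is accepted and sets $x=0$. If $x$ was already zero, (2.4) gives $\theta_k=O(b'(y_k))$. We use this matrix except at the iterations specified below.

The numbers $w_k=1/y_k$ increase to infinity, with increments $O(y_k^2\sin^2w_k+y_k^7)$. At the last $w_k$ before a zero of the sine, $|\sin w_k|$ is at most the increment. Hence $|\sin w_k|=O(y_k^7)$ and $\theta_k=O(y_k^9)$. At the first later index with $\sin^2w_k\ge1/2$, the value of $y$ is comparable and $V$ is of order $y^8$. So $\theta=o(V)$ there.

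At this index use $B_k=\operatorname{diag}(-2,0)$. The trial moves $x$ to $1$, and it is accepted because

$$
\operatorname{pred}-\operatorname{ared}=2\theta+o(V)=o(V).
$$

Repeating this after each zero of the sine produces the flat limit point $(1,0)$, which is not asymptotically substationary.

## 5. Discussions

For the algorithm of Chen and Zhang, substationarity of a limit point does not depend on hypotheses about the radii or the rate of decrease of the infeasibility. Beyond (AS1)–(AS3), the enforceable inequality (3.1) and the rank condition (CR) are enough, even if the problem is infeasible.

With (3.1), the restart rule and an unbounded weight, the conclusion is stronger. For any $C^2$ objective and any analytic or definable $C^2$ constraints, every limit point of a run satisfying (AS2) and (AS3) is $\varphi$-stationary and asymptotically substationary. Each trial still requires only two quadratic subproblems.

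The results concern limit points, and we do not claim convergence of the whole sequence or a rate. An unbounded weight shortens the normal steps and may slow local convergence. We have not tested its effect numerically.
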